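# Every Class of Constant VC-Dimension Is Exactly Learnable in Constant Space with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every class $\mathcal C$ of constant VC-dimension over a finite domain $X$ is exactly learnable from equivalence queries in *constant space*, that is, with $O(\log|X|)$ bits of memory. The learner is randomized, never errs, and asks $O(L)$ queries in expectation, where $L$ is the Littlestone dimension of $\mathcal C$. Its space is in fact $O(\log|\mathcal C|)$. Up to constant factors, no learner with unlimited memory asks fewer queries, and no learner with unlimited queries uses less memory. For general VC-dimension $d$ the space is $O(d^4\log|X|)$, independently of $L$.

A second algorithm learns any finite class of dual VC-dimension $v$ with $O(L)$ queries and $O(v\log|\mathcal C|\log 2L)$ bits. Up to the last factor this matches Raz's lower bound for parities. It gives a composition theorem: the functions $f(g_1,\ldots,g_m)$, with $f$ arbitrary and the $g_i$ from a class of constant VC-dimension, are learnable with an optimal number of queries in space nearly linear in their description length.

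The constant space algorithm also tolerates adversarial labels in the on-line model and malicious noise in the PAC model. All of these results bound queries and memory, not running time.

## 1 Introduction

Ben-David, Bshouty and Kushilevitz [BBK97] showed how to learn arbitrary boolean combinations of concepts from a class that has a constant space exact learning algorithm. Bshouty [B98] observed that such algorithms are difficult to design and expensive to run. He replaced the space assumption by the assumption that the hypotheses have constant VC-dimension. This leaves a basic question. *Does constant VC-dimension already give constant space learning, and if so, at what cost in queries?*

Two learners are available for every class. The first stores all of its counterexamples. It needs only $L+1$ queries [L88], but it uses about $L\log|X|$ bits, which can be of order $\log^2|X|$ even for constant VC-dimension. The second tries the concepts one at a time. It uses $\log|\mathcal C|$ bits but may ask $|\mathcal C|$ queries. For some classes one cannot have the advantages of both: Raz [R16] proved that parities need either quadratic memory or exponentially many examples.

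We show that for constant VC-dimension there is no such tradeoff. Let $d$ and $v$ be the VC-dimensions of $\mathcal C$ and of its dual. Our main result (Theorem 4) is a learner that asks $O(L)$ queries, with an absolute constant, in space

$$O\Big(\min\big\{\,dv\log|\mathcal C|,\ \ d\log^3(2dv)\log|X|\,\big\}\Big).$$

The second bound is always $O(d^4\log|X|)$. So the number of words of memory is bounded by a function of the VC-dimension alone.

For classes of large VC-dimension we prove the bound $O(v\log|\mathcal C|\log 2L)$ (Theorem 5), and from it a composition theorem in nearly linear space (Theorem 6). Together with Raz's theorem, our main result also gives a characterization: a hereditary family of classes is learnable with polynomially many queries in linear space if and only if its VC-dimension is bounded (Corollary 8).

Our space measure is that of [R16]: the number of bits carried from one example to the next. The memory need not consist of whole counterexamples, the hypotheses need not belong to $\mathcal C$, and the computation inside one step is not charged. Our results therefore do not replace the polynomial time guarantees of [BBK97, B98]. We also do not know whether the main theorem holds for deterministic learners.

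Space bounded learning goes back to Haussler [H88], Floyd [F89] and Ameur et al. [AFHM93]. Small space exact learners were found for rectangles [Am95] and for halfspaces of fixed dimension [BBK97], using the geometry of these classes. Moshkovitz and Tishby [MT17] gave a bounded memory learner from random examples under a separability condition. We know of no published general bound for exact learning with polynomially many queries that substantially improves on storing the counterexamples.

Two other lines of work give short *hypotheses*. Sample compression schemes [MSWY15, MY16, C+26] describe a consistent hypothesis by a few examples, but the compressor has the whole sample available. Hanneke, Livni and Moran [HLM21] obtain $O(L)$ mistakes with majorities of $O(v)$ concepts, but their learner maintains a much larger state in order to choose them.

Our algorithm splits its queries recursively into halves and remembers a random sample of each completed half. This resembles merge-and-reduce in streaming [BCEG07], with sample sizes that depend on the level as in [KLL16]. By itself this scheme needs at least one word per level, and the number of levels is unbounded. Two further ideas give constant space.

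1. A block of half the length stores its examples with half as many bits. Rounding may then treat the target concept wrongly, and we let it. The enclosing blocks take their own, finer, samples of the original counterexamples, and this repairs the damage.
2. Rounding needs a probability measure on the concepts, whereas the optimal query bound needs the Littlestone dimension. We construct one potential function that supplies both. It is a $p$-summing norm, in the form given by Pietsch's domination theorem [P67].

Covers of the dual class were used for compression in [MSWY15]. Encoding items in less than a word has removed logarithmic factors from streaming algorithms for quantiles [GSW24] and for coresets [WWXZ26].

**Organization:** Section 2 contains the definitions and the results we quote. Section 3 proves the upper and lower bounds for exact learning. Section 4 treats learning with noise.

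## 2 Preliminaries

### 2.1 Dual Class and VC Dimension

Throughout, $X$ is finite, $|X|\ge2$, and $\mathcal C\subseteq\{0,1\}^X$ has $N\ge 2$ members. Logarithms are to base 2. We write $\binom{t}{\le r}=\sum_{j=0}^r\binom tj$.

The dual class $\mathcal C^\perp$ consists of the functions $g\mapsto g(x)$ on $\mathcal C$, for $x\in X$. Put

$$d=\text{VC-dim}(\mathcal C),\qquad v=\max\{1,\text{VC-dim}(\mathcal C^\perp)\}.$$

Then $v<2^{d+1}$ and $d<2^{v+1}$ [As83]. By Sauer's Lemma, $N\le(|X|+1)^d$, so $\log N\le 2d\log|X|$. By the same lemma, for any $g_1,\ldots,g_m\in\mathcal C$ the vector $(g_1(x),\ldots,g_m(x))$ takes at most $(m+1)^v$ values.

For a labeled example $z=(x,y)$, let $\ell_z(g)$ be 1 if $g(x)\ne y$ and 0 otherwise. For a sequence $A$ of labeled examples, let $\ell_A=\sum_{z\in A}\ell_z$. The functions $z\mapsto\ell_z(g)$ form a class of VC-dimension $d$, so the uniform law of large numbers gives the following.

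**Lemma 1** ([Ve18, Theorem 8.3.23]) *There is an absolute constant $K\ge1$ with the following property. If $A$ is any sequence of $n$ labeled examples and $z_1,\ldots,z_k$ are drawn from it independently and uniformly, then*

$$\mathrm E\max_{g\in\mathcal C}\Big|\frac nk\sum_{j=1}^k\ell_{z_j}(g)-\ell_A(g)\Big|\le Kn\sqrt{d/k}.$$

The next lemma is Haussler's packing bound for the dual class, applied to a maximal $\delta$-separated set.

**Lemma 2** ([H95]) *For every distribution $\nu$ on $\mathcal C$ and every $0<\delta\le1$, there is a map $\pi:X\to X$ that takes at most $e(v+1)(2e/\delta)^v\le(32/\delta)^v$ values and satisfies*

$$\nu\{g: g(\pi(x))\ne g(x)\}\le\delta\qquad\text{for all }x\in X.$$

We fix one such map for each pair $(\nu,\delta)$ and call it the *$(\nu,\delta)$-rounding*. A learner that knows $\nu$ and $\delta$ stores $\pi(x)$ as an index into the range of $\pi$.

### 2.2 The Learning Model

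In exact learning [A88] a teacher holds a target $F\in\mathcal C$. It answers a query EQ$(h)$, where $h:X\to\{0,1\}$, with "YES" if $h=F$. Otherwise it returns a counterexample $(x,F(x))$ with $h(x)\neq F(x)$.

A learner with *space* $S$ has at most $2^S$ states, one of which is initial. Each state determines the hypothesis to be asked. The learner halts only on "YES". After a counterexample, its next state is drawn from a distribution that depends only on the current state and that counterexample. In particular, counters and remembered coin tosses count toward $S$. *Constant space* means $S=O(\log|X|)$.

The teacher knows the algorithm, may be randomized, and may base each answer on all the hypotheses asked so far. It does not see the learner's state or coins. A learner *uses $Q$ queries* if its expected number of queries is at most $Q$ for every target and every teacher.

### 2.3 Littlestone Dimension

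Consider a complete binary tree in which each internal node is labeled by a point of $X$ and has outgoing edges labeled 0 and 1. A class $V$ *shatters* the tree if every path from the root to a leaf is consistent with some member of $V$. The Littlestone dimension $L(V)$ is the largest depth of a shattered tree, with $L(\emptyset)=-1$.

For nonempty $V$ and any $x$, at least one of the two classes $\{g\in V:g(x)=y\}$ has dimension less than $L(V)$. The Standard Optimal Algorithm (SOA) uses this fact to predict the labels of any sequence consistent with $V$ with at most $L(V)$ mistakes [L88].

We write $L=L(\mathcal C)$. Note that $1\le d\le L\le\min\{\log N,|X|\}$.

## 3 The Constant Space Theorem for the Exact Learning Model

We first construct the potential function. A *weight* is a function $w:\mathcal C\to[0,\infty)$. Operations and inequalities on weights are pointwise. We write $\mathbf 1_R$ for the indicator of $R\subseteq\mathcal C$, and $\mathbf 1=\mathbf 1_{\mathcal C}$. Let $w^{x,y}$ be equal to $w$ on the concepts with $g(x)=y$ and to 0 elsewhere. Define

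$$\|w\|_0=\max_g w(g),\qquad \|w\|_t=\max_{x\in X}\big(\|w^{x,0}\|_{t-1}+\|w^{x,1}\|_{t-1}\big).$$

By induction, each $\|\cdot\|_t$ is monotone, positively homogeneous and subadditive. Since $w=w^{x,0}+w^{x,1}$, we also have $\|w\|_{t-1}\le\|w\|_t$. The following is the known analogue of Sauer's Lemma for trees (see [BPS09, Bh21]).

**Claim 1** *If $L(V)\le r$ then $\|\mathbf 1_V\|_t\le\binom t{\le r}$.*

**Proof:** This is clear if $t=0$ or $V=\emptyset$. Otherwise each $x$ splits $V$ into parts of dimension at most $r$ and at most $r-1$. Apply induction and $\binom{t-1}{\le r}+\binom{t-1}{\le r-1}=\binom t{\le r}$. □

Now fix

$$p=\frac{\log N}{L}\ge1 .$$

For a distribution $\nu$ on $\mathcal C$ and a weight $u$, let $|u|_\nu=\big(\sum_g\nu(g)u(g)^p\big)^{1/p}$. Define the *potential* $\Phi_t(w)$ to be the least $b\ge0$ for which some distribution $\nu$ satisfies

$$\|wu\|_t\le b\,|u|_\nu\qquad\text{for all weights }u.\tag{1}$$

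For uniform $\nu$ we have $\max_g u(g)\le N^{1/p}|u|_\nu=2^L|u|_\nu$. Hence (1) holds with $b=2^L\|w\|_t$. The pairs $(b,\nu)$ that satisfy (1) form a closed set and the distributions form a compact set, so the least $b$ exists. We fix a distribution $\nu_{t,w}$ that attains it.

**Lemma 3** *The potential has the following properties.*

*(a) $\Phi_t$ is monotone, positively homogeneous and subadditive, and it is nondecreasing in $t$.*

*(b) $\max_g w(g)\le\Phi_t(w)$, and $\Phi_t(\mathbf 1)\le2^L\binom t{\le L}$.*

*(c) $\Phi_t(w\mathbf 1_R)\le\nu_{t,w}(R)^{1/p}\,\Phi_t(w)$ for every $R\subseteq\mathcal C$.*

*(d) $\Phi_{t-1}(w^{x,0})+\Phi_{t-1}(w^{x,1})\le\Phi_t(w)$ for every $x$ and every $t\ge1$.*

**Proof:** (a) Only subadditivity is not immediate. Let $(b_1,\nu_1)$ and $(b_2,\nu_2)$ satisfy (1) for $w_1$ and $w_2$. We may assume $b_1+b_2>0$. Put $\nu=(b_1\nu_1+b_2\nu_2)/(b_1+b_2)$. By the concavity of $s\mapsto s^{1/p}$,

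$$\|(w_1+w_2)u\|_t\le b_1|u|_{\nu_1}+b_2|u|_{\nu_2}\le(b_1+b_2)|u|_\nu .$$

(b) For the first inequality take $u=\mathbf 1$ in (1). For the second use the uniform distribution and Claim 1.

In the remaining parts let $b=\Phi_t(w)$ and $\nu=\nu_{t,w}$. When we condition $\nu$ on a set of measure zero, the result may be taken to be any distribution.

(c) Let $\nu'$ be $\nu$ conditioned on $R$. For every weight $u$,

$$\|w\mathbf 1_Ru\|_t\le b|\mathbf 1_Ru|_\nu=b\,\nu(R)^{1/p}|u|_{\nu'}.$$

(d) Let $\theta_y=\nu\{g:g(x)=y\}$, and let $\nu_y$ be $\nu$ conditioned on this set. Put

$$b_y=\sup\{\|w^{x,y}u\|_{t-1}:\ |u|_{\nu_y}\le1\}.$$

Take any $u_0,u_1$ with $|u_y|_{\nu_y}\le1$, and let $u=u_0^{x,0}+u_1^{x,1}$. Then $|u|_\nu^p=\theta_0|u_0|_{\nu_0}^p+\theta_1|u_1|_{\nu_1}^p\le1$. Therefore

$$\|w^{x,0}u_0\|_{t-1}+\|w^{x,1}u_1\|_{t-1}\le\|wu\|_t\le b.$$

This shows that $b_0+b_1\le b$. By homogeneity, $(b_y,\nu_y)$ satisfies (1) for $w^{x,y}$ and $t-1$. Hence $\Phi_{t-1}(w^{x,y})\le b_y$. □

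Let $T$ be the power of two with $128L\le T<256L$. By Lemma 3(b),

$$\log\Phi_T(\mathbf 1)\le L+L\log(eT/L)\le0.08\,T.\tag{2}$$

For $t\ge1$, let $h_{t,w}(x)$ be the label $y$ that maximizes $\Phi_{t-1}(w^{x,y})$, with ties resolved to 0. This is the Weighted Majority rule of [LW94], with the potential in place of the total weight.

**Claim 2** *If $z=(x,y)$ and $h_{t,w}(x)\ne y$, then $\Phi_{t-1}(w2^{-\ell_z})\le\frac34\Phi_t(w)$.*

**Proof:** Lemma 3(d) gives $\Phi_{t-1}(w^{x,y})\le\frac12\Phi_t(w)$. Apply Lemma 3(a) to $w2^{-\ell_z}=\frac12w+\frac12w^{x,y}$. □

We can now state the main theorem.

**Theorem 4** *Every finite class $\mathcal C$ is exactly learnable using $300L$ queries in space*

$$O\Big(\min\big\{\,dv\log|\mathcal C|,\ \ d\log^3(2dv)\log|X|\,\big\}\Big),$$

*where the implied constant is absolute. In particular, the space is $O(d^4\log|X|)$, and for constant $d$ it is $O(\log|\mathcal C|)$.*

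The algorithm is given in Figure 1. It has a parameter $a\ge1$, an integer that we choose at the end. For $i=1,\ldots,\log T$ let

$$k_i=\Big\lceil(40K)^2\,d\,\frac{(a+i)^4}{a^2}\Big\rceil .$$

> **Algorithm SMALL.** Repeat BLOCK$(T,T,\mathbf 1)$, halting as soon as a query is answered "YES".
>
> **BLOCK$(1,t,w)$.** Ask EQ$(h_{t,w})$.
>
> **BLOCK$(2n,t,w)$**, where $n=T/2^i$.
>
> 1. Let $\pi$ be the $(\nu_{t,w},2^{-8pn})$-rounding. Open $k_i$ slots.
> 2. Run BLOCK$(n,t,w)$. When the $s$-th counterexample $(x,y)$ of this run arrives, overwrite each slot by $(\pi(x),y)$, independently with probability $1/s$.
> 3. Let $\tilde z_1,\ldots,\tilde z_{k_i}$ be the contents of the slots, and let $\tilde\ell=\frac n{k_i}\sum_j\ell_{\tilde z_j}$.
> 4. Run BLOCK$(n,\,t-n,\,w2^{-\tilde\ell})$.
> 5. Erase the slots.

Figure 1: *The constant space algorithm.*

The first argument of a call is its *length*. A call of length $2n$ with $n=T/2^i$ has *level* $i$. One execution of BLOCK$(T,T,\mathbf 1)$ is an *epoch*. A call is *completed* if all of its queries receive counterexamples.

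A call returns nothing to its parent. Instead, each counterexample is offered in its original form to every open call that is in step 2, and each of these calls rounds it to its own precision.

Step 2 is reservoir sampling [Vi85]. Suppose that it has been completed, and let $A$ be the sequence of its $n$ counterexamples. Let $z_j$ be the member of $A$ whose rounding ended up in slot $j$. For the analysis only, define

$$\hat\ell=\frac n{k_i}\sum_j\ell_{z_j},\qquad \Delta=\max_{g}|\hat\ell(g)-\ell_A(g)|.$$

Set $\Delta=0$ if the call is never reached or its step 2 is not completed. For a call $I$, let $D_I$ be the sum of $2\Delta$ over all calls of length at least 2 in the recursion tree of $I$, including $I$ itself. Let $\ell_I$ be the loss on the original counterexamples received during $I$.

The next claim says that the potential of the *true* losses drops at a constant rate, although the algorithm never stores them.

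**Claim 3** *Every completed call $I=\mathrm{BLOCK}(n,t,w)$ satisfies*

$$\Phi_{t-n}(w2^{-\ell_I})\le\alpha_I\,\Phi_t(w),\qquad\text{where}\quad\log\alpha_I=-0.415\,n+0.045\,(n-1)+D_I .$$

**Proof:** We use induction on the length. For length 1 this is Claim 2, since $\log(4/3)>0.415$.

Let $I=\mathrm{BLOCK}(2n,t,w)$, and let $A$ and $B$ be its calls in steps 2 and 4. Put $w'=w2^{-\tilde\ell}$. Let $R$ be the set of concepts $g$ such that $g(\pi(x))\ne g(x)$ for some counterexample $(x,y)$ of $A$. By Lemma 2, $\nu_{t,w}(R)\le n2^{-8pn}$. Since $p\geq 1$,

$$\nu_{t,w}(R)^{1/p}\le n2^{-8n}\le2^{-n-6}=:\rho .$$

By Lemma 3(a) and (c), $\Phi_s(w\mathbf 1_R)\le\rho\,\Phi_t(w)$ for all $s\le t$.

Outside $R$ we have $\tilde\ell=\hat\ell$, and hence $|\tilde\ell-\ell_A|\le\Delta$. On $R$ we use only that all losses are nonnegative. This gives the two pointwise inequalities

$$w'\le2^\Delta w2^{-\ell_A}+w\mathbf 1_R,\qquad\quad w2^{-\ell_A-\ell_B}\le2^\Delta w'2^{-\ell_B}+w\mathbf 1_R .$$

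The first inequality and the induction hypothesis for $A$ give

$$\Phi_{t-n}(w')\le(2^\Delta\alpha_A+\rho)\,\Phi_t(w).$$

The second inequality and the induction hypothesis for $B$ then give

$$\Phi_{t-2n}(w2^{-\ell_I})\le\big(2^\Delta\alpha_B(2^\Delta\alpha_A+\rho)+\rho\big)\,\Phi_t(w).$$

Both $\alpha_A$ and $\alpha_B$ are at least $2^{-n/2}$. Thus $\rho\le2^{-6}\alpha_A$ and $\rho\le2^{-6}\alpha_A\alpha_B$, and the last factor is at most $(1+2^{-5})2^{2\Delta}\alpha_A\alpha_B$. This is at most $\alpha_I$, because $\log(1+2^{-5})<0.045$ and $D_I=D_A+D_B+2\Delta$. □

Apply Claim 3 to a completed epoch $I$. By Lemma 3(b) and (2), every $g\in\mathcal C$ satisfies $2^{-\ell_I(g)}\le2^{-0.37T+D_I+0.08T}$. That is,

$$\ell_I(g)\ge0.29\,T-D_I\qquad\text{for all }g\in\mathcal C.\tag{3}$$

**Claim 4** *For an epoch $I$, conditioned on any history before it begins, $\mathrm E[D_I]\le T/40$.*

**Proof:** Fix a call of level $i$ by its position in the recursion tree, and let $n=T/2^i$. The slots of this call are not read before its step 3. So the coins that fill them have no influence on any hypothesis asked before then.

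Fix all the other coins, including those of the teacher. This determines whether step 2 of the call is completed and, if it is, the sequence $A$. In that case a given slot ends up holding the $s$-th member of $A$ with probability

$$\frac1s\prod_{r=s+1}^n\Big(1-\frac1r\Big)=\frac1n,$$

independently of the other slots. By Lemma 1, $\mathrm E[\Delta]\le Kn\sqrt{d/k_i}$.

There are $2^{i-1}$ calls of level $i$. Therefore

$$\mathrm E[D_I]\le T\sum_{i}K\sqrt{d/k_i}\le\frac T{40}\sum_{i\ge1}\frac a{(a+i)^2}\le\frac T{40}.\qquad\square$$

**Claim 5** *The space of SMALL is*

$$O\Big(\log T+\sum_{i=1}^{\log T}k_i\min\{\log|X|,\ 2^{-i}v\log N\}\Big).$$

**Proof:** When a query is asked, exactly one call of each level is open. The state consists of the slots of these calls and the number of counterexamples received in the current epoch. This number determines which of the open calls are in step 2 and which are in step 4.

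Nothing else has to be stored. The arguments of the level 1 call are fixed. The arguments of any open call determine its rounding, and hence the meaning of the indices in its slots. These in turn determine the arguments of its open child. Proceeding downward, we recover all the roundings and the current hypothesis.

By Lemma 2, a slot of level $i$ takes at most $2+\min\{\log|X|,\ v(8pn+5)\}$ bits, where $n=T/2^i$. The claim follows since $1\le pn<2^{8-i}\log N$. □

**Proof of Theorem 4:** The target has loss 0 on every counterexample. By (3), an epoch $I$ can be completed only if $D_I\ge0.29T$. By Claim 4 and Markov's inequality, this has probability less than $0.1$, whatever happened in earlier epochs. An epoch asks at most $T$ queries, so the expected number of queries is at most $T/0.9<300L$.

We turn to the space. The term $\log T\le 8+\log L$ is within both of the stated bounds. For $a=1$, the sum in Claim 5 is

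$$O\Big(dv\log N\sum_{i\ge1}(1+i)^42^{-i}\Big)=O(dv\log N).$$

For $a=\lceil\log(2dv)\rceil$ we have $v\log N\le2^a\log|X|$. Splitting the sum at $i=a$ bounds it by

$$O\Big(d\log|X|\Big(a^3+\sum_{j\ge1}\frac{(2a+j)^4}{a^2}2^{-j}\Big)\Big)=O(da^3\log|X|).$$

We use the better of the two choices. Finally, $v<2^{d+1}$ gives $\log(2dv)=O(d)$. □

### 3.1 Nonconstant VC-Dimension and Composition

Composition makes the VC-dimension large but keeps the dual VC-dimension small. For composed classes we therefore want a bound in which $d$ does not appear.

**Theorem 5** *Every finite class $\mathcal C$ is exactly learnable using $512L$ queries in space $O(v\log|\mathcal C|\log 2L)$, where the implied constant is absolute.*

This algorithm keeps a record of every counterexample, at a random precision. The choice of a random level is borrowed from unbiased multilevel estimation [RG15]. A concept that was mistreated by the coarse rounding gets a large reward on the rare occasions when a fine rounding is stored. Let $J=\log T$. One epoch is shown in Figure 2.

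> Set $w\leftarrow\mathbf 1$. For $t=T,T-1,\ldots,1$ do:
>
> 1. Ask EQ$(h_{t,w})$. Halt on "YES". Otherwise let $(x,y)$ be the counterexample.
> 2. For $0\le j<J$, let $x_j$ be the image of $x$ under the $(\nu_{t,w},2^{-10p2^j})$-rounding. Let $x_J$ be the first point of $X$ on which every concept takes the same value as on $x$.
> 3. For $1\le j\le J$, let $R_j=\{g:g(x_j)\ne g(x_{j-1})\}$.
> 4. Draw $\kappa\in\{0,\ldots,J\}$ with $\Pr[\kappa\ge j]=2^{-j}$ for $0\le j\le J$. Append the record $(\kappa,y,x_0,\ldots,x_\kappa)$ to the memory.
> 5. Set $w\leftarrow wu$, where $u=2^{-\ell_{(x_0,y)}}+\sum_{j=1}^{\kappa}2^{2^j}\mathbf 1_{R_j}$.

Figure 2: *One epoch of the algorithm for Theorem 5.*

**Claim 6** *In step 5, $\Phi_{t-1}(wu)\le2^{-0.39}\Phi_t(w)$ for every value of $\kappa$.*

**Proof:** Let $\nu=\nu_{t,w}$ and $R_0=\{g:g(x_0)\ne g(x)\}$. Then $2^{-\ell_{(x_0,y)}}\le2^{-\ell_{(x,y)}}+\mathbf 1_{R_0}$, and $\nu(R_0)^{1/p}\le2^{-10}$.

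For $j\ge1$, every concept in $R_j$ separates $x$ from $x_{j-1}$ or from $x_j$. Hence $\nu(R_j)\le2\cdot2^{-5p2^j}$, and $\nu(R_j)^{1/p}\le2^{1-5\cdot2^j}$. By Claim 2 and Lemma 3,

$$\Phi_{t-1}(wu)\le\Big(\frac34+2^{-10}+\sum_{j\ge1}2^{1-4\cdot2^j}\Big)\Phi_t(w)\le0.76\,\Phi_t(w),$$

and $0.76<2^{-0.39}$. □

**Claim 7** *Conditioned on everything that precedes step 4, the target satisfies $\mathrm E[\log u(F)]\ge0$.*

**Proof:** If $F(x_0)=y$ then $u(F)\ge1$. Otherwise, since $F(x_J)=y$, there is a $j\ge1$ with $F\in R_j$. Then $\log u(F)\ge2^j$ with probability at least $2^{-j}$, and $\log u(F)\ge-1$ always. □

**Proof of Theorem 5:** First consider an epoch with no limit on memory. Let $\tau\le T$ be the number of its counterexamples, and let $w$ be its final weight. Summing Claim 7 over the at most $T$ iterations gives $\mathrm E[\log w(F)]\ge0$. On the other hand, Lemma 3(b), (2) and Claim 6 give $\log w(F)\le0.08T-0.39\tau$. Hence $\mathrm E[\tau]<T/4$, and $\Pr[\tau=T]<1/4$.

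Only the records are stored, since reading them in order recovers $t$, $w$ and all the roundings. The point $x_j$ takes $O(vp2^j)$ bits. For $j<J$ this follows from Lemma 2. For $j=J$ it holds because $x_J$ has at most $(N+1)^v$ possible values and $p2^J\ge\log N$. Writing $\kappa$ in unary, a record has expected length $O(vp(J+1))$. So the expected total length of the records is at most

$$S_0=O(Tvp(J+1))=O(v\log N\log 2L).$$

The learner starts a new epoch whenever it has received $T$ counterexamples or its records would exceed $4S_0$ bits. By Markov's inequality, each epoch ends with "YES" with probability at least $1/2$. The expected number of queries is thus at most $2T<512L$. □

Let $\mathcal C^m$ be the class of all functions $f(g_1,\ldots,g_m)$, where $f$ is any boolean function and $g_1,\ldots,g_m\in\mathcal C$.

**Theorem 6** *Let $\mathcal C$ have constant VC-dimension, and let $m\ge1$ be given. Then $\mathcal C^m$ is exactly learnable using*

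$$O(L(\mathcal C^m))=O(m^v+mL\log 2m)$$

*queries in space $O(\log|\mathcal C^m|\cdot\log 2m\cdot\log 2mL)$, where $\log|\mathcal C^m|=O(m^v+m\log|\mathcal C|)$. For constant $m$, the space can be reduced to $O(\log|X|)$.*

**Proof:** A member of $\mathcal C^m$ is determined by $g_1,\ldots,g_m$ and the values of $f$ on at most $(m+1)^v$ vectors. This gives the bound on $\log|\mathcal C^m|$.

Any $s$ members of $\mathcal C^m$ depend on at most $sm$ members of $\mathcal C$. If they are shattered by the dual class then $2^s\le(sm+1)^v$. So the dual VC-dimension of $\mathcal C^m$ is $O(\log2m)$.

To bound $L(\mathcal C^m)$ we use a counting argument in the manner of [BPS09, GGKM21]. Take a shattered tree of depth $t\ge L$, and a path in it that is consistent with $f(g_1,\ldots,g_m)$. For each $i$, run the SOA for $\mathcal C$ along the path with the labels of $g_i$, and write down the at most $L$ positions where it errs. Also write down the values of $f$ on the vectors $(g_1(x),\ldots,g_m(x))$, in the order of their first appearance on the path, padded to $(m+1)^v$ bits.

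From these data the path can be rebuilt, node by node, from the root. Therefore

$$2^t\le2^{(m+1)^v}(et/L)^{mL},$$

which gives $t=O(m^v+mL\log2m)$.

Now apply Theorem 5 to $\mathcal C^m$. For constant $m$ the dual VC-dimension of $\mathcal C^m$ is constant, hence so is its VC-dimension, and Theorem 4 applies. □

For example, halfspaces over $\{0,\ldots,n\}^r$ with $r$ constant have $v\le r$ and $\log|\mathcal C|=O(\log n)$. So the objects bounded by $m$ hyperplanes are learnable with $O(m^r+m\log n)$ queries, and the number of bits exceeds this bound by a factor of only $O(\log2m\cdot\log(2m\log n))$.

### 3.2 Lower Bound

The following bounds are standard or follow from [R16]. They show in what sense our theorems are optimal.

**Theorem 7** *Suppose that $\mathcal C$ is exactly learnable using $Q$ queries in space $S$.*

*(a) $S\ge\log|\mathcal C|$ and $Q\ge L/2$.*

*(b) If $\mathcal C$ is the class of parities on $\{0,1\}^n$, then $S\ge n^2/25$ or $Q=2^{\Omega(n)}$.*

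**Proof:** (a) Each concept must be the hypothesis of some state, so $2^S\ge|\mathcal C|$.

For the second bound, choose a uniformly random path in a shattered tree of depth $L$, and a target consistent with it. The teacher reveals the path down to the first unrevealed node at which the hypothesis is wrong, and returns that node. If there is no such node, it reveals the rest of the path and gives any legal answer. A query reveals at most 2 new labels in expectation, and all $L$ labels are revealed by the time the learner halts.

(b) Raz's theorem states that there is a constant $\alpha>0$ such that a branching program of width at most $2^{n^2/25}$, reading at most $2^{\alpha n}$ uniform labeled examples, identifies a uniformly random parity with probability $O(2^{-\alpha n})$.

Draw $M=\lceil16Q\rceil$ uniform labeled examples, and pass to the learner those on which its current hypothesis errs. In expectation at most $Q$ examples are passed. So the hypothesis held at a uniformly random time has expected error at most $1/16$. With probability at least $3/4$ its error is below $1/4$, and then the parity nearest to it is the target. Fixing the time and the coins by averaging gives a branching program of width $2^S$ and length at most $M$ that succeeds with probability at least $3/4$. □

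By part (a), for every class of constant VC-dimension, Theorem 4 is optimal up to constant factors in both resources at once. For parities, $d=v=L=\log|X|=\log|\mathcal C|=n$. So by part (b), the second bound of Theorem 4 and the bound of Theorem 5 are tight on this class up to factors $O(\log^3 n)$ and $O(\log n)$, respectively.

Call a family of finite classes *hereditary* if it is closed under passing to a subclass and under restricting the domain.

**Corollary 8** *The classes of a hereditary family are exactly learnable in space $O(\log|X|+\log|\mathcal C|)$, using a number of queries polynomial in $\log|X|+\log|\mathcal C|$, if and only if their VC-dimension is bounded.*

**Proof:** One direction is Theorem 4. If the VC-dimension is unbounded, then for every $n$ some class in the family shatters $2^n$ points. The family then contains a copy of the parities on $\{0,1\}^n$, and Theorem 7(b) applies. □

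## 4 The Constant Space Theorem for Other Learning Models

In the *on-line model* there are $M$ trials. In each trial the learner announces a hypothesis $h$, and an adversary then chooses any labeled example $(x,y)$. The trial is a mistake if $h(x)\ne y$. Let OPT be the least number of trials on which a single member of $\mathcal C$ is wrong.

In the *PAC model with malicious noise* of rate $\eta<1$ [KL93], each example is, independently with probability $1-\eta$, a pair $(x,F(x))$ with $x$ drawn from an unknown distribution $P$. Otherwise it is chosen by an adversary. In both models we let the adversary see all past examples and all hypotheses, but not the learner's state or coins.

We run SMALL on the trials that are mistakes and ignore the others. Let $S$ be its space, as bounded in Theorem 4.

**Theorem 9** *(a) In the on-line model, for every $M$, this learner uses space $S$ and makes at most $4\,\mathrm E[\mathrm{OPT}]+300L$ mistakes in expectation.*

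*(b) In the PAC model with malicious noise, for every $0<\epsilon<1$, there is a learner that reads at most $M=\lceil300L/\epsilon\rceil$ examples, uses space $S+\lceil\log M\rceil$, and outputs a hypothesis of expected error at most $(4\eta+\epsilon)/(1-\eta)$.*

### 4.1 Analysis

The proofs of (3) and of Claim 4 never use that the labels come from a concept. Both therefore hold in the on-line model.

Let $Z$ be the number of epochs that are begun, and let $D_e$ be the value of $D_I$ for the $e$-th epoch. The first $Z-1$ epochs are completed. Summing (3) over them, for the concept that attains OPT, gives

$$\mathrm{OPT}\ge0.29\,T(Z-1)-\sum_{e=1}^{Z}D_e .$$

Whether an epoch begins is decided before its coins are tossed. By Claim 4, the last sum therefore has expectation at most $0.025\,T\,\mathrm E[Z]$. Hence

$$0.265\,T\,\mathrm E[Z]\le\mathrm E[\mathrm{OPT}]+0.29\,T.$$

There are at most $TZ$ mistakes, so their expected number is at most $4\,\mathrm E[\mathrm{OPT}]+1.1T$. Since $T<256L$, part (a) follows.

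For part (b), consider a run of the on-line learner on $M$ examples, and let $h_s$ be its hypothesis in trial $s$. The target is wrong only on noisy examples, so $\mathrm E[\mathrm{OPT}]\le\eta M$. Trial $s$ is a mistake with probability at least $(1-\eta)\,\mathrm E\big[\Pr_P[h_s\ne F]\big]$. By part (a),

$$\frac1M\sum_{s=1}^M\mathrm E\big[\Pr\nolimits_P[h_s\ne F]\big]\le\frac{4\eta+300L/M}{1-\eta}\le\frac{4\eta+\epsilon}{1-\eta}.$$

The PAC learner draws $s$ uniformly from $\{1,\ldots,M\}$, counts down to trial $s$, and outputs $h_s$. □

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[AFHM93] F. Ameur, P. Fischer, K.-U. Höffgen and F. Meyer auf der Heide. Trial and error: a new approach to space-bounded learning. *EuroCOLT*, 1993.

[Am95] F. Ameur. A space-bounded learning algorithm for axis-parallel rectangles. *EuroCOLT*, 1995.

[As83] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier* 33, 1983.

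[B98] N. H. Bshouty. A new composition theorem for learning algorithms. *STOC*, 1998.

[BBK97] S. Ben-David, N. H. Bshouty and E. Kushilevitz. A composition theorem for learning algorithms with applications to geometric concept classes. *STOC*, 1997.

[BCEG07] A. Bagchi, A. Chaudhary, D. Eppstein and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms* 3, 2007.

[Bh21] S. Bhaskar. Thicket density. *Journal of Symbolic Logic* 86, 2021.

[BPS09] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[C+26] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

[F89] S. Floyd. Space-bounded learning and the Vapnik-Chervonenkis dimension. *COLT*, 1989.

[GGKM21] B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. *ALT*, 2021.

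[GSW24] M. Gupta, M. Singhal and H. Wu. Optimal quantile estimation: beyond the comparison model. *FOCS*, 2024.

[H88] D. Haussler. Space efficient learning algorithms. Technical report, University of California, Santa Cruz, 1988.

[H95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A* 69, 1995.

[HLM21] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[KL93] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing* 22, 1993.

[KLL16] Z. Karnin, K. Lang and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

[L88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

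[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[MSWY15] S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Compressing and teaching for low VC-dimension. *FOCS*, 2015.

[MT17] M. Moshkovitz and N. Tishby. A general memory-bounded learning algorithm. arXiv:1712.03524, 2017.

[MY16] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM* 63, 2016.

[P67] A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica* 28, 1967.

[R16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[RG15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.

[Ve18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Vi85] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software* 11, 1985.

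[WWXZ26] L. Wang, D. P. Woodruff, S. Xie and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.
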